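# What Does Projecting Out the Class Means Cost a Residual Edit?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-moment decomposition (DMD), proposed by Xiang and Zhou, projects the estimated class-mean subspace out of a frozen representation and then finds directions whose covariance still depends on the class. Its error guarantee scales as $1/(\gamma_U\gamma_V)$ in the mean and residual eigengaps. We determine the best possible dependence on small gaps in the low-rank sub-Gaussian model for which DMD was designed. We assume balanced classes, known ranks, and a dimension $p$ at least a constant multiple of the ranks. With $N$ samples and a fixed number $K$ of classes, the minimax error for the residual subspace has order $\min\{1,\sqrt{p/(N\Gamma)}\}$, where
$$\Gamma=\gamma_U\gamma_V+\kappa\min\{\kappa,\gamma_U\}$$
and $\kappa$ is a Crawford number of the residual covariance differences. A spectral estimator attains this rate without knowing the three parameters. When the mean subspace has dimension $K-1$, every estimator that sees only the centered class means and the projected residuals loses the second term of $\Gamma$. We also construct an unwhitened three-dimensional example in which the split stability of DMD tends to one while its output becomes orthogonal to the target.

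## 1 Introduction

An editor of frozen features often has task labels and no other annotations. For this setting, Xiang and Zhou [2026] propose protecting a label-sufficient subspace $U$ and deleting a residual subspace $V\perp U$. Their estimator, DMD, obtains $\widehat U$ from the class means, projects it out, and estimates $V$ from the class covariances that remain. Their Theorem 5 bounds the error by a multiple of $\xi/(\gamma_U\gamma_V)$, where $\xi$ is the sampling error of the moments. They give no lower bound for this estimation problem.

We separate two operations that DMD combines. One requires the deleted subspace to be orthogonal to $\widehat U$. The other discards the coordinates along $\widehat U$ before looking for that subspace. The first is compatible with the optimal rate. The second can cost a polynomial factor, because the discarded cross-covariances reveal the error in $\widehat U$.

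For two classes, one residual direction, and $\gamma_U=\gamma_V=\gamma$, the sample sizes for a small constant error are as follows.

| Procedure | Sample size | Status |
|---|---|---|
| DMD, published guarantee | $p/\gamma^4$ | sufficient |
| Best estimator that projects first | $p/\gamma^2$ | necessary and sufficient (Theorem 3) |
| Best estimator | $p/\gamma^{3/2}$ | necessary and sufficient (Theorem 2) |

The problem is related to inverse regression [Li, 1991, Lin et al., 2021] and to the estimation of common subspaces [Agterberg, 2026, Song et al., 2026]. Here the target is defined by second moments relative to a subspace defined by first moments, and the rate depends on how the two interact.

The paper makes three contributions, under the assumptions of Section 2 and with $p$ large compared with the ranks. First, we identify the quantity that controls the dimension-dependent error of each whitened instance whose means can be estimated. Second, we compute its worst case, which gives the minimax rate for fixed $K$. Third, when $\dim U=K-1$, we show that DMD has the optimal rate among estimators that project first, and that this rate can be polynomially worse than the minimax rate.

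## 2 Observable targets in the structured model

There are $K\ge2$ equiprobable classes and $n$ independent observations in $\mathbb R^p$ from each, so $N=nK$. We write $\operatorname{avg}$ for the average over classes, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. A matrix with orthonormal columns is identified with its range. Constants $c,C,C_0$ are positive and universal, and $c,C$ may change between occurrences.

Let $\mu_y,\Sigma_y$ be the class moments and $\bar\mu,\bar\Sigma$ their averages. Put $\Delta_y=\Sigma_y-\bar\Sigma$ and
$$M_Y=\operatorname{avg}(\mu_y-\bar\mu)(\mu_y-\bar\mu)^\top,\qquad T_{\rm raw}=\operatorname{avg}\Delta_y^2,\qquad T_\perp=\operatorname{avg}(P_{U^\perp}\Delta_yP_{U^\perp})^2 .$$

Let $\mathcal M$ be the set of laws that satisfy the model of Xiang and Zhou,
$$X=US+VB+\varepsilon. \tag{1}$$
Here $U\in\mathbb R^{p\times r}$ and $V\in\mathbb R^{p\times q}$ have orthonormal columns, $U^\top V=0$, and:

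- $U^\top X$ is label-sufficient.
- Given $Y$, both $B$ and $\varepsilon$ have mean zero, $\varepsilon$ is uncorrelated with $(S,B)$, and the covariance of $\varepsilon$ does not depend on $Y$.
- In class $y$, $|\mu_y|^2\le2$, $\|\Sigma_y\|\le2$, and $\|\langle w,X-\mu_y\rangle\|_{\psi_2}\le4\sqrt{w^\top\Sigma_yw}$ for all $w$.
- The gaps $\gamma_U=\lambda_r(M_Y)$ and $\gamma_V=\lambda_q(T_\perp)$ are positive.

The third item fixes the scale and tail constants in their sampling assumptions. The ranks $r,q\ge1$ are known. With $d=r+q$, $W=U\oplus V$ and $B_y=V^\top\Delta_yV$, the model implies
$$\operatorname{range}M_Y=U,\qquad \operatorname{range}\Delta_y\subseteq W,\qquad \gamma_V=\lambda_{\min}(\operatorname{avg}B_y^2)>0. \tag{2}$$
Thus the moments determine $U$ and $V$.

Our loss is $\operatorname{dist}(\widehat V,V)=\|\sin\Theta(\widehat V,V)\|$. The minimax error $\mathcal R(\mathcal P)$ of a family $\mathcal P$ is the infimum of those $\rho$ for which some estimator has loss at most $\rho$ with probability at least $3/4$ under every law in $\mathcal P$. Upper bounds use
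$$\xi=\sqrt{\frac{r_{\rm eff}+\log(K/\delta)}{n}}+\frac{r_{\rm eff}+\log(K/\delta)}{n},\qquad r_{\rm eff}=\max_y\frac{\operatorname{tr}\Sigma_y}{\|\Sigma_y\|}\le p .$$

A configuration $\theta=(\mu_y,\Sigma_y)_y$ satisfying (2) is *standardized* if $\bar\mu=0$, $\bar\Sigma=I$, $|\mu_y|\le1$ and $\|\Delta_y\|\le1/2$. Its *orbit* $\mathcal O(\theta)$ consists of the laws in $\mathcal M$ with moments $O\theta=(O\mu_y,O\Sigma_yO^\top)_y$ for some orthogonal $O$. A lower bound on an orbit applies even to an estimator that knows all first and second moments up to rotation.

## 3 Residual estimation by intersection

Define
$$H=M_Y+T_{\rm raw},\qquad \omega=\max\{|V^\top x|:\ x\in W,\ x^\top Hx\le1\}.$$
By (2), $H$ has range $W$, so $\omega$ is finite.

Let $\widehat U$ be the top-$r$ eigenspace of $\widehat M_Y$, as in DMD. Let $\widehat W$ be the top-$d$ eigenspace of $\widehat H=\widehat M_Y+\widehat T_{\rm raw}$. The *intersection estimator* $\widehat V_\cap$ is any $q$-dimensional subspace of
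$$\widehat W\cap\widehat U^\perp .$$
Such a subspace always exists, and deleting it leaves $\widehat U^\top X$ unchanged.

**Theorem 1 (Residual modulus).**

*(a) Under every law in $\mathcal M$, with probability at least $1-\delta$,*
$$\operatorname{dist}(\widehat V_\cap,V)\le C\xi\,(\omega+\gamma_U^{-1/2}).$$
*If $\xi\le c\sqrt{\gamma_U}$ and $\widehat U,\widehat W$ are computed from disjoint halves of each class, the bound improves to*
$$C\xi\omega+C\sqrt{\frac{d+\log(K/\delta)}{n\gamma_U}} .$$

*(b) For every standardized $\theta$ with $C_0d\le p\le N\gamma_U$,*
$$\mathcal R(\mathcal O(\theta))\ge c\min\{1,\ \omega\sqrt{p/N}\}.$$

For fixed $K$, on the range where both apply, these bounds agree up to an additive term that does not involve $p$. The residual eigengap does not determine $\omega$. The worst case of $\omega$ depends also on $\gamma_U$ and on
$$\kappa=\min_{|t|=1}\big(\operatorname{avg}(t^\top B_yt)^2\big)^{1/2}.$$
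This is a normalized version, for $K$ matrices, of the number introduced for pairs by Crawford [1976]. It is positive exactly when the variance of every direction in $V$ depends on the class.

We always have $0\le\kappa\le\sqrt{\gamma_V}$, and $\kappa=\sqrt{\gamma_V}$ when $q=1$. When $K=2$, $\kappa$ equals $\sqrt{\gamma_V}$ if $B_1$ is definite and zero otherwise.

**Theorem 2 (Minimax rate).** *Let $0<\gamma_U\le1/(2r)$, $0<\gamma_V\le c$ and $0\le\kappa\le\sqrt{\gamma_V}$. Assume $\kappa=\sqrt{\gamma_V}$ if $q=1$, and $\kappa\in\{0,\sqrt{\gamma_V}\}$ if $K=2$. Let $\mathcal P$ consist of the laws in $\mathcal M$ whose three parameters are at least these values, and put*
$$\Gamma=\gamma_U\gamma_V+\kappa\min\{\kappa,\gamma_U\}.$$

*(a) Under every law in $\mathcal P$, $\operatorname{dist}(\widehat V_\cap,V)\le C\xi/\sqrt\Gamma$ with probability at least $1-\delta$.*

*(b) If $p\ge C_0d$, then $\mathcal R(\mathcal P)\ge c\min\{1,\sqrt{p/(N\Gamma)}\}$.*

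*(c) If $K\le p\le n$, then $\mathcal R(\mathcal P)\le C\sqrt{dp/(N\Gamma)}$.*

Parts (a) and (b) match for fixed $K$. Parts (b) and (c) match for fixed $d$ and growing $K\le p\le n$. The estimator in (c) is not claimed to be computationally efficient.

When $\kappa=\sqrt{\gamma_V}$, the rate before truncation at one is
$$\sqrt{p/N}\,\big(\gamma_V^{-1/2}+\gamma_U^{-1/2}\gamma_V^{-1/4}\big).$$
When $\kappa=0$, it is $\sqrt{p/N}\,\gamma_U^{-1/2}\gamma_V^{-1/2}$. For two classes, the signs of the eigenvalues of $B_1$ therefore change the exponent, although $T_\perp$ does not record those signs.

The fourth root has a geometric explanation. Suppose the covariance difference is a constant multiple of $(u-\sigma v)(u-\sigma v)^\top$, so that $\gamma_V\asymp\sigma^4$. The covariances then reveal only the line through $u-\sigma v$. Recovering $v$ from this line magnifies the error in $u$ by $1/\sigma\asymp\gamma_V^{-1/4}$.

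## 4 Projection, perturbation, and trust

Call an estimator *project-first* if it is a possibly randomized function of the centered sample means $\widehat\mu_y-\operatorname{avg}\widehat\mu$ and the labeled projected residuals $P_{\widehat U^\perp}(x_{yi}-\widehat\mu_y)$. DMD is project-first. The class also contains every debiased, nonlinear or higher-moment analysis of the same data.

**Theorem 3 (Cost of projecting first).**

*(a) Under every law in $\mathcal M$, DMD has error at most $C\xi/\sqrt{\gamma_U\gamma_V}$ with probability at least $1-\delta$.*

*(b) Let $r=K-1$, $p\ge C_0d$, $0<\gamma_U\le1/(2r)$ and $0<\gamma_V\le1/64$. There is a standardized $\theta$ with these gaps and $\kappa=\sqrt{\gamma_V}$ such that every project-first estimator satisfies*
$$\operatorname{dist}(\widehat V,V)\ge c\min\Big\{1,\sqrt{\frac{p}{N\gamma_U\gamma_V}}\Big\}$$
*with probability at least $1/3$ under some law in $\mathcal O(\theta)$. If $q=1$, this $\theta$ has $\omega\le8$.*

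For $q=1$, the intersection estimator has error $O(\xi/\sqrt{\gamma_U})$ on this orbit, however small $\gamma_V$ is. The ratio of the two errors is thus unbounded. The proof of (b) finds a reflection that moves $V$ but preserves the conditional law of everything a project-first estimator sees.

Xiang and Zhou assess an edit by its split stability $1-\|P-P'\|_F^2/(2q)$, where $P,P'$ are the projectors from two reruns. They also report eigengap ratios and permutation spectra. First-stage error can make all three look favorable. The next result concerns DMD as defined in their Theorem 5, without whitening or shrinkage.

**Proposition 4 (A stable but incorrect edit).** *For $K=2$, $p=3$ and $r=q=1$, there are laws $P_n\in\mathcal M$ along which the following limits hold in probability.*

1. *The errors of $\widehat U$ and $\widehat V_\cap$ tend to zero, and the residual error of DMD tends to one.*
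2. *The split stability of DMD between disjoint class-stratified halves tends to one.*
3. *The ratios of $\lambda_1(\widehat T_\perp)$ to $\lambda_2(\widehat T_\perp)$ and to its own value after a random label permutation both tend to infinity.*

Within $\mathcal M$, the intersection estimator does admit an error bound in terms of empirical eigenvalues. Appendix A.3 shows that, with probability at least $1-\delta$,
$$\operatorname{dist}(\widehat V_\cap,V)\le C\xi\big(\lambda_d(\widehat H)^{-1/2}+\lambda_r(\widehat M_Y)^{-1/2}\big). \tag{3}$$

All these improvements use the low-rank structure (2). If only eigengaps are assumed, the published exponents cannot be improved.

**Proposition 5 (Eigengaps alone).** *Let $K=p=3$, and define $U$ and $V$ as the leading eigenvectors of $M_Y$ and $T_\perp$. For $0<\gamma_U,\gamma_V\le c$, there are two laws outside $\mathcal M$, with Gaussian classes, bounded moments and leading eigengaps at least $c\gamma_U$ and $c\gamma_V$, with the following property. Every estimator of $V$ has error at least $c\min\{1,1/(\sqrt n\,\gamma_U\gamma_V)\}$ with probability at least $1/3$ under one of them.*

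## 5 Discussion

Within the structured model, the constraint $\widehat V\perp\widehat U$ should be imposed after estimating $U\oplus V$. The raw covariance operator is useful for this purpose even though its leading eigenspace may be a poor edit.

The results have several limits. They concern subspace error, and they do not bound the leakage of an unobserved attribute. They assume exact low rank, whereas the residual spectra reported by Xiang and Zhou are broad. We ran no experiments and make no claim about their benchmarks. Theorem 3(b) requires $r=K-1$ and a projection computed from the class means. When both $K$ and $d$ grow, our upper and lower bounds do not match.

To enforce label sufficiency in high dimension, we use finitely supported laws with irregular posteriors. Further regularity assumptions could change the rates. Proposition 9 shows, in dimension three, that the fourth root persists with bounded densities, a known posterior and a constant class margin.

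## 6 Related work

The closest result is Theorem 5 of Xiang and Zhou [2026]. We know of no earlier lower bound for their residual subspace. For whitened features, $M_Y$ and $T_{\rm raw}$ are the SIR-I and SIR-II kernels of Li [1991]. Combining such kernels is a classical way to estimate the whole space $W$ [Li, 1991, Zhu et al., 2007], and we claim no novelty for that step. Minimax rates for first-moment inverse regression are given by Lin et al. [2021]. Aimoldin et al. [2026] find the exact minimax risk of deleting a mean shift.

Cai and Zhang [2018] give optimal rates for singular subspaces. Agterberg [2026] treats a subspace common to several symmetric matrices, which is the analogue of our problem with $U$ known. His signal parameter corresponds to $\gamma_V$, and an inverse Gram matrix also governs his limit theorem. Song et al. [2026] obtain minimax rates for the intersection of two signal spaces by correcting a bias of the plug-in estimator. These results do not contain the rate $\Gamma$ or a lower bound for project-first procedures.

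Several proof devices are borrowed. Inequality (4) below is standard; see Zhang and Xia [2018]. Averaging an estimator over rotations is the usual invariance argument [Eaton, 1989]. Lemma 6 follows Shah and Peters [2020] in hiding a conditional independence constraint at a fine scale, and its Gaussian approximation is of the kind studied by Diaconis et al. [1992].

## 7 Conclusion

In the balanced low-rank model, with a fixed number of classes and dimension large compared with the ranks, the minimax error of the residual subspace depends on two eigengaps and a Crawford number. Intersecting a joint moment eigenspace with $\widehat U^\perp$ attains the rate. Projecting out the class means first can lose a polynomial factor that no analysis of the projected data recovers.

## A Additional theory and proofs

### A.1 Notation and standard tools

Stack the centered moments as
$$Z_1=K^{-1/2}[\mu_1-\bar\mu,\dots,\mu_K-\bar\mu],\qquad Z=[Z_1,\ K^{-1/2}\Delta_1,\dots,K^{-1/2}\Delta_K].$$
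Then $M_Y=Z_1Z_1^\top$, $H=ZZ^\top$ and $\omega=\|Z^+V\|$, where $Z^+$ is the pseudoinverse.

If $A$ has rank $k$, $\|\widehat A-A\|\le\eta$, and $\widehat S$ is a top-$k$ left singular space of $\widehat A$, then
$$\|P_{\widehat S^\perp}A\|\le\sigma_{k+1}(\widehat A)+\eta\le2\eta. \tag{4}$$

Let $S_y$ be the sample second moment about $\mu_y$. For $t\ge1$, each of the bounds
$$|\widehat\mu_y-\mu_y|^2\le C\,\frac{\operatorname{tr}\Sigma_y+t}{n},\qquad \|S_y-\Sigma_y\|\le C\Big(\sqrt{\frac{r_{\rm eff}+t}{n}}+\frac{r_{\rm eff}+t}{n}\Big) \tag{5}$$
holds with probability at least $1-e^{-t}$ [Hsu et al., 2012, Koltchinskii and Lounici, 2017]. Since $\widehat\Sigma_y=S_y-(\widehat\mu_y-\mu_y)(\widehat\mu_y-\mu_y)^\top$, a union bound gives $\|\widehat Z-Z\|\le C\xi$ with probability at least $1-\delta$.

A $k\times l$ standard Gaussian matrix with $k\ge l$ has expected norm at most $\sqrt k+\sqrt l$. Its least singular value is at least $\sqrt k-\sqrt l-t$ with probability at least $1-2e^{-t^2/2}$ [Vershynin, 2012].

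For Gaussians with covariances between $I/2$ and $3I/2$, the explicit formula for the divergence gives
$$\mathrm{KL}\le C\big(|\mu-\mu'|^2+\|\Sigma-\Sigma'\|_F^2\big). \tag{6}$$

By *contrasts* we mean the $K-1$ normalized nonconstant real Fourier functions of $y$. They have mean zero, are orthonormal under $\operatorname{avg}$, and are bounded by $\sqrt2$. Let $\Phi_y\in\mathbb R^r$ list $r$ of them. For $\gamma_U\le1/(2r)$, the means
$$\mu_y=\sqrt{\gamma_U}\,U\Phi_y \tag{7}$$
satisfy $\bar\mu=0$, $|\mu_y|\le1$ and $M_Y=\gamma_UP_U$. We write $u$ for the first column of $U$ and $v_j$ for the columns of $V$.

### A.2 Enforcing label sufficiency

Our Gaussian examples need not make $U^\top X$ sufficient. The following lemma transfers them to $\mathcal M$.

**Lemma 6 (Transfer).** *Let $\theta$ satisfy (2), with $\mu_y\in U$, $|\mu_y|^2\le2$, $0\prec\Sigma_y\preceq2I$ and $\Sigma_yW\subseteq W$. Let $\psi$ be a $[0,1]$-valued function of the sample, and let $\alpha>0$. There is a law in $\mathcal M$ with moments $\theta$ under which $\mathbb E\psi$ is at least its value under Gaussian classes with moments $\theta$, minus $\alpha$.*

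The hypotheses hold for every standardized $\theta$.

*Proof.* Independently for each class, draw $z_1,\dots,z_k$ from $\mathcal N(0,I_p)$, with empirical mean $\bar z$ and covariance $A_k$. Let the class law be uniform on the atoms
$$\mu_y+\Sigma_y^{1/2}\tilde z_j,\qquad \tilde z_j=A_k^{-1/2}(z_j-\bar z).$$
Its moments are exactly $(\mu_y,\Sigma_y)$. The moment conditions of (1) hold with $S=U^\top X$, $B=V^\top X$ and $\varepsilon=P_{W^\perp}X$.

Each $\tilde z_j$ is almost surely nonzero and has a rotation-invariant law. Hence the projection of each atom on $u$ has an atomless law. By independence, different classes almost surely have disjoint projected supports. Then $U^\top X$ determines $Y$ and is sufficient.

With probability tending to one as $k\to\infty$, $\|A_k^{-1/2}\|\le1.1$ and $|A_k^{-1/2}\bar z|\le0.1$. On this event,
$$\sup_{|w|=1}\frac1k\sum_je^{\langle w,\tilde z_j\rangle^2/16}\le e^{1/800}\sup_{|w|\le1.1}\frac1k\sum_je^{\langle w,z_j\rangle^2/8}.$$
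The uniform law of large numbers applies, with integrable envelope $e^{1.21|z|^2/8}$. The right side therefore tends to $e^{1/800}(1-1.21/4)^{-1/2}<2$. So the random law belongs to $\mathcal M$ with probability tending to one.

Now draw $n$ observations from a class. Their indices are distinct with probability tending to one, and by exchangeability we may take them to be $1,\dots,n$. Given $z_{n+1},z_{n+2},\dots$, the map $(z_i)_{i\le n}\mapsto(\tilde z_i)_{i\le n}$ almost surely converges to the identity in $C^1$ on every ball. Change of variables and Scheffé's lemma give convergence in total variation to $n$ independent standard Gaussians.

Consequently $\mathbb E\psi$, averaged over the random law, tends to its Gaussian value. For large $k$, some realization in $\mathcal M$ has the required property. □

### A.3 Proof of Theorem 1

**Lemma 7 (Intersection).** *Let $\widehat W$ be any $d$-dimensional subspace with $\|P_{\widehat W^\perp}Z\|\le2\eta$. Let $\widehat U$ be a top-$r$ left singular space of $Z_1+E$, where $\|E\|\le\eta$, and put $\eta_0=\|P_{\widehat W}E\|$. If $\eta\le\sqrt{\gamma_U}/8$, every $q$-dimensional $\widehat V\subseteq\widehat W\cap\widehat U^\perp$ satisfies*
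$$\operatorname{dist}(\widehat V,V)\le8\eta\omega+2\eta_0/\sqrt{\gamma_U}.$$
*For every $\eta$, it satisfies $\operatorname{dist}(\widehat V,V)\le8\eta(\omega+\gamma_U^{-1/2})$.*

*Proof.* The second claim follows from the first, because $\eta_0\le\eta$ and distances are at most one. For the first we may assume $8\eta\omega<1$. From $V=ZZ^+V$ and $U=Z_1Z_1^+U$,
$$\|P_{\widehat W^\perp}V\|\le2\eta\omega\le\tfrac14,\qquad \|P_{\widehat W^\perp}U\|\le2\eta/\sqrt{\gamma_U}\le\tfrac14 .$$
Thus $\operatorname{dist}(\widehat W,W)\le1/2$. Write a unit $x\in\widehat V$ as $Us+Vt+z$ with $z\perp W$. Since $x\in\widehat W$,
$$|z|\le2|P_{\widehat W^\perp}z|=2|P_{\widehat W^\perp}(Us+Vt)|\le|s|/2+4\eta\omega .$$

Let $Q$ contain the top $r$ right singular vectors of $Z_1+E$. Since $x\perp\widehat U$, we have $x^\top(Z_1+E)Q=0$, so $|x^\top Z_1Q|\le\eta_0$. The $r$ columns of $Z_1Q$ lie in $U$, and $\sigma_r(Z_1Q)\ge\sqrt{\gamma_U}-2\eta$. Hence $|s|\le4\eta_0/(3\sqrt{\gamma_U})$. Finally, $|P_{V^\perp}x|\le|s|+|z|$. □

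*Proof of Theorem 1(a).* Apply (4) and Lemma 7 with $\eta=C\xi$. For the split estimator, condition on $\widehat W$ and apply the first bound of (5) to $P_{\widehat W}X$, whose covariance has trace at most $2d$. This gives $\eta_0\le C\sqrt{(d+\log(K/\delta))/n}$. □

To obtain (3), use $\omega\le\lambda_d(H)^{-1/2}$. If either empirical eigenvalue in (3) is at most $4\eta^2$, the bound is trivial. Otherwise Weyl's inequality for singular values shows that each population eigenvalue is at least a quarter of its empirical version.

**Lemma 8 (Rotations).** *If $\theta$ is standardized, $p\ge C_0d$, and $x\in W$ is a unit vector, then*
$$\mathcal R(\mathcal O(\theta))\ge c\,|V^\top x|\min\Big\{1,\sqrt{\frac{p}{N\,x^\top Hx}}\Big\}.$$

*Proof.* Hoeffding's inequality for random sign vectors gives a set $\mathcal E$ of $\lfloor e^{(p-d)/16}\rfloor$ unit vectors in $W^\perp$ whose pairwise inner products have absolute value at most $1/2$. For $e\in\mathcal E$, let $O_e$ rotate $x$ toward $e$ by an angle $\varphi\le1$ and fix $\{x,e\}^\perp$.

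For $w\in W$, we have $O_ew-w=(x^\top w)(O_ex-x)$. Therefore
$$|O_e\mu_y-\mu_y|\le\varphi|x^\top\mu_y|,\qquad \|O_e\Sigma_yO_e^\top-\Sigma_y\|_F\le2\varphi|\Delta_yx|. \tag{8}$$
By (6), the Gaussian samples with moments $O_e\theta$ and $\theta$ have divergence at most $CN\varphi^2x^\top Hx$.

We may assume $V^\top x\ne0$. For $v=P_Vx/|P_Vx|$, the component of $O_ev$ in $W^\perp$ is $|V^\top x|\sin\varphi\cdot e$. Since $O_{e'}V\subseteq W\oplus\operatorname{span}(e')$,
$$\operatorname{dist}(O_eV,O_{e'}V)\ge\tfrac{\sqrt3}{2}|V^\top x|\sin\varphi\qquad(e\ne e').$$

Take $\varphi=c\min\{1,\sqrt{p/(Nx^\top Hx)}\}$. For small $c$ and large $C_0$, the divergence plus $\log2$ is at most $\frac12\log|\mathcal E|$. By Fano's inequality, every estimator errs by at least half the separation, with probability at least $1/2$, for some $e$. Apply Lemma 6 to this error probability. □

*Proof of Theorem 1(b).* Choose a unit $x\in W$ with $|V^\top x|=\omega\sqrt{x^\top Hx}$. Lemma 8 gives the lower bound $c\min\{|V^\top x|,\omega\sqrt{p/N}\}$. If $|V^\top x|^2\ge1/2$, we are done. Otherwise $x^\top Hx\ge\gamma_U/2\ge p/(2N)$, so $|V^\top x|\ge\omega\sqrt{p/(2N)}$. □

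### A.4 Proof of Theorem 2

Put $m=\sqrt{\gamma_U}\le1$ and $b=\sqrt{\gamma_V}$, and assume $b\le1/200$.

*Proof of (a).* Let $x=Us+Vt$ satisfy $x^\top Hx\le1$. Then $|s|\le1/m$ and $\operatorname{avg}|\Delta_yx|^2\le1$. We use the identities
$$B_yt=V^\top\Delta_yx-V^\top\Delta_yUs,$$
$$t^\top B_yt=(Vt-Us)^\top\Delta_yx+s^\top U^\top\Delta_yUs .$$
In the second, the cross terms cancel because $\Delta_y$ is symmetric. Take root mean squares over $y$ and use $\|\Delta_y\|\le2$ to obtain
$$b|t|\le1+2|s|\le3/m,\qquad \kappa|t|^2\le|x|+2|s|^2\le|t|+3/m^2 .$$
For $\kappa>0$, the second inequality gives
$$|t|\le\frac1\kappa+\frac{\sqrt3}{m\sqrt\kappa}\le\frac{3}{\sqrt{\kappa\min\{\kappa,\gamma_U\}}}.$$
Together with the first, this yields $\omega^2\le18/\Gamma$. Also $\Gamma\le\gamma_U$. Theorem 1(a) now applies. □

*Proof of (b).* Use the means (7). Set $\alpha=1$ if $\kappa\ge\gamma_U$ and $\alpha=0$ otherwise, and let $\sigma^2=100(b^2+\alpha\kappa)\le1$. For $q\ge2$, let $J$ be the permutation matrix that swaps the first two coordinates of $\mathbb R^q$. Define
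$$F=\kappa P_V+\alpha\kappa\big[\sigma^{-2}uu^\top-\sigma^{-1}(uv_1^\top+v_1u^\top)\big],$$
$$G=b\,VJV^\top-b\sigma^{-1}(uv_2^\top+v_2u^\top).$$
Take $\Sigma_y=I+f_yF+f'_yG$ for distinct contrasts $f,f'$. Omit the $G$ term if $\kappa=b$, and omit the $F$ term if $\kappa=0$. The assumptions on $\kappa$ ensure that $v_2$ and a second contrast exist whenever they are needed.

We have $\|F\|\le b+1/50$ and $\|G\|\le1/5$, so $\|\Delta_y\|\le1/2$. With the same omissions, $B_y=f_y\kappa I+f'_ybJ$. Hence $\operatorname{avg}B_y^2\succeq b^2I$, and $\operatorname{avg}(t^\top B_yt)^2\ge\kappa^2$ for unit $t$. The configuration is therefore standardized, and its orbit lies in $\mathcal P$.

For $x_0=\sigma u+v_1$, direct multiplication gives $Fx_0=(1-\alpha)\kappa v_1$ and $Gx_0=0$. Thus
$$x_0^\top Hx_0=\gamma_U\sigma^2+(1-\alpha)\kappa^2\le100\,\Gamma .$$
Apply Lemma 8 to $x=x_0/|x_0|$, for which $|V^\top x|\ge1/\sqrt2$. □

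*Proof of (c).* For unit vectors $z,w$, define a seminorm on arrays of vectors $a_y$ and matrices $A_y$ by
$$\|(a_y,A_y)_y\|_{z,w}^2=\operatorname{avg}\big[(z^\top a_y)^2+(z^\top A_yw)^2\big].$$
Let $\mathbf A=(\mu_y-\bar\mu,\Delta_y)_y$ and $\eta_*=\sup_{z,w}\|\widehat{\mathbf A}-\mathbf A\|_{z,w}$. Choose a $d$-dimensional $\widehat W$ that minimizes $\sup_{z\perp\widehat W,\,w}\|\widehat{\mathbf A}\|_{z,w}$.

The candidate $W$ has value at most $\eta_*$. So $\|\mathbf A\|_{z,w}\le2\eta_*$ whenever $z\perp\widehat W$. Summing squares as $w$ runs over an orthonormal basis of $W$ gives $z^\top Hz\le4d\eta_*^2$. Also $\|\widehat Z_1-Z_1\|\le\eta_*$. Lemma 7 with $\eta=\sqrt d\,\eta_*$, and the bounds in part (a), give error at most $C\sqrt d\,\eta_*/\sqrt\Gamma$.

It remains to show that $\eta_*\le C\sqrt{p/N}$ with probability at least $3/4$. Centering over classes does not increase the seminorm, so we bound the uncentered errors. For unit $\beta\in\mathbb R^K$ and unit $z,w$, the quantity
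$$K^{-1/2}\sum_y\beta_y\,z^\top(S_y-\Sigma_y)w$$
is a weighted sum of $N$ independent centered variables with bounded sub-exponential norms. The weights have Euclidean norm $N^{-1/2}$ and maximum at most $(nN)^{-1/2}$. Bernstein's inequality bounds the sum by $C(\sqrt{t/N}+t/\sqrt{nN})$ with probability at least $1-2e^{-t}$.

Take a union bound over $1/6$-nets of the three spheres, which give at most $13^{K+2p}$ triples, with $t=Cp$. Since $K\le p\le n$, the supremum is at most $C\sqrt{p/N}$ with probability at least $0.95$. The same argument bounds the contribution of the mean errors $\delta_y=\widehat\mu_y-\mu_y$.

Finally, (5) gives $\max_y|\delta_y|\le C$ with probability at least $0.95$. On that event the terms $\delta_y\delta_y^\top$ contribute at most $C$ times as much as the mean errors. □

### A.5 Proof of Theorem 3

Write $\widehat P=P_{\widehat U^\perp}$.

*Proof of (a).* Suppose $\|\widehat Z-Z\|\le\eta=C\xi$. By (4), $\|\widehat P-P_{U^\perp}\|\le2\eta/\sqrt{\gamma_U}$. Hence the stacked matrices
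$$K^{-1/2}[\widehat P\widehat\Delta_y\widehat P]_y\quad\text{and}\quad K^{-1/2}[P_{U^\perp}\Delta_yP_{U^\perp}]_y$$
differ by at most $C\eta/\sqrt{\gamma_U}$. The second has range $V$ and least nonzero singular value $\sqrt{\gamma_V}$. DMD returns the top-$q$ left singular space of the first. Apply (4) again. □

*Proof of (b).* Let $a=1/8$ and $b=\sqrt{\gamma_V}\le a$. Use the means (7), a contrast $f$, and
$$\Sigma_y=I+f_y\Delta,\qquad \Delta=bP_V+a(uv_1^\top+v_1u^\top).$$
This configuration is standardized, and $B_y=f_ybI$, so its residual gap is $b^2$ and $\kappa=b$. For $q=1$, we have $x^\top Hx\ge(u^\top\Delta x)^2=a^2(v_1^\top x)^2$, which gives $\omega\le8$. We work with Gaussian classes and apply Lemma 6 at the end.

**Step 1: the first-stage error.** Put
$$\nu=\sqrt{p/(N\gamma_U)},\qquad \ell=|\widehat Pu|,\qquad g=\|P_{\widehat U}V\|.$$
Since $r=K-1$, the space $\widehat U$ is almost surely the range of
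$$U+E,\qquad E=\gamma_U^{-1/2}\operatorname{avg}(\widehat\mu_y-\mu_y)\Phi_y^\top .$$
The Gaussian matrix $\sqrt{N\gamma_U}\,E$ has covariance at most $\frac32I$, and its block in $W^\perp$ is standard. By Jensen's inequality, its block in $W$ has expected norm at most $3\sqrt d$. Put $\vartheta=60\sqrt{d/p}$. For large $C_0$ we have $\vartheta\le1/2$, and with probability at least $0.9$,
$$\|P_WE\|\le\vartheta\nu,\qquad \sigma_r(P_{W^\perp}E)\ge\nu/2 .$$

On this event $\sigma_r(U+E)\ge\max\{1,\nu\}/2$, and so $g\le2\vartheta\min\{1,\nu\}$.

We claim that $\ell\ge\min\{1,\nu\}/8$. Suppose $\ell<1/2$, and write $P_{\widehat U}u=(U+E)w$. Then $|P_WP_{\widehat U}u|\ge1/2$, which forces $|w|\ge1/(2+2\nu)$. Hence $\ell\ge|P_{W^\perp}Ew|\ge\nu/(4+4\nu)$, as claimed.

In particular $g\le\beta\ell$, where $\beta=16\vartheta$ can be made smaller than any fixed constant by increasing $C_0$.

**Step 2: a reflection that moves $V$.** Work on the event of Step 1. Set $T=(I-V^\top P_{\widehat U}V)^{1/2}$ and $V'=\widehat PVT^{-1}$. Then $V'$ has orthonormal columns and $\|T-I\|\le g^2$. Write
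$$\widehat Pu/\ell=V'h+\tau e,\qquad \tau=\sqrt{1-|h|^2},$$
where $e$ is a unit vector orthogonal to $V'$ and $\widehat U$. Since $V^\top\widehat Pu=-V^\top P_{\widehat U}u$, we have $|h|\le2\beta$.

With $Q=[V',e]$, we obtain $\widehat P\Delta\widehat P=QD'Q^\top$, where
$$D'=b\begin{pmatrix}T^2&0\\0&0\end{pmatrix}+a\ell\left[\binom{Te_1}{0}\binom h\tau^{\!\top}+\binom h\tau\binom{Te_1}{0}^{\!\top}\right].$$
Compare this with
$$D=\begin{pmatrix}bI_q&a\ell e_1\\a\ell e_1^\top&0\end{pmatrix}.$$
Since $b\le a$ and $g\le\beta\ell$, we have $\|D'-D\|\le C\beta a\ell$.

The least eigenvalue of $D$ is separated from the others by at least $\max\{b,a\ell\}$. Its eigenvector is $(-\sin\phi\cdot e_1,\cos\phi)$, where $\tan2\phi=2a\ell/b$ and $0<\phi<\pi/4$. With $\zeta=\min\{1,a\ell/b\}$, this gives $\zeta/\sqrt5\le\sin\phi\le1/\sqrt2$.

By the Davis–Kahan theorem, $D'$ has a unit eigenvector $z'$ within $C\beta\zeta$ of that vector. Then $z=Qz'$ is an eigenvector of $\widehat P\Delta\widehat P$ orthogonal to $\widehat U$. Moreover $V^\top z=TV'^\top z$, so for small $\beta$,
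$$\zeta/3\le|V^\top z|\le4/5 .$$
The reflection $R=I-2zz^\top$ fixes $\widehat U$ pointwise and commutes with $\widehat P\Delta\widehat P$. It also satisfies
$$\operatorname{dist}(V,RV)\ge2|P_Vz|\,|P_{V^\perp}z|\ge2\zeta/5\ge c\min\{1,\nu/b\}. \tag{9}$$

**Step 3: symmetry.** Write the estimator as $\mathcal F(\widehat Z_1,\mathbf X)$, where $\mathbf X$ is the array of projected residuals. For an independent Haar orthogonal matrix $O$, define
$$\widetilde V=O^\top\mathcal F(O\widehat Z_1,O\mathbf X).$$
The error probability of $\widetilde V$ under $\theta$ is the average over $O$ of the error probability of $\mathcal F$ under $O\theta$. Applying an orthogonal map to the inputs of $\widetilde V$ applies the same map to its output law.

Condition on $\widehat Z_1$, which determines $R$. Gaussian sample means are independent of the within-class residuals. So $\mathbf X$ is conditionally centered Gaussian, with law determined by the matrices $\widehat P+f_y\widehat P\Delta\widehat P$. These commute with $R$, so $R\mathbf X$ has the same conditional law as $\mathbf X$. Also $R\widehat Z_1=\widehat Z_1$. Therefore $R\widetilde V$ and $\widetilde V$ have the same conditional law.

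The triangle inequality gives
$$\operatorname{dist}(\widetilde V,V)+\operatorname{dist}(R\widetilde V,V)\ge\operatorname{dist}(V,RV).$$
Hence the error of $\widetilde V$ is at least half the bound (9) with conditional probability at least $1/2$. The unconditional probability is at least $0.45$. The same then holds for $\mathcal F$ under some $O\theta$, and Lemma 6 completes the proof. □

### A.6 Proof of Proposition 4

*Proof.* In an orthonormal basis $(u,v,e)$, take Gaussian classes with
$$\mu_\pm=\pm n^{-3/8}u,\qquad \Sigma_\pm=\operatorname{diag}(1\pm\tfrac12,\ 2b\pm b,\ 1),\qquad b=n^{-1/3}.$$
Here $V=\operatorname{span}(v)$, $\gamma_U=n^{-3/4}$ and $\omega=1/b$. By (4) and Lemma 7, $\widehat U$ and $\widehat V_\cap$ have errors $O_P(n^{-1/8})$.

Half the difference of the sample means is
$$n^{-3/8}u+(2n)^{-1/2}\big(g_1u+\sqrt{2b}\,g_2v+g_3e\big),$$
with independent standard normal $g_i$. Thus $n^{1/8}\widehat Pu=-g_3e/\sqrt2+o_P(1)$. Since $\widehat\Delta_+=\frac12uu^\top+O_P(n^{-1/3})$,
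$$n^{1/4}\widehat P\widehat\Delta_+\widehat P=\tfrac14g_3^2\,ee^\top+o_P(1).$$
The square of this matrix is $n^{1/2}\widehat T_\perp$. So DMD converges to $\operatorname{span}(e)\perp V$, and its eigengap ratio diverges. The same calculation applies to each half of the sample, so split stability tends to one.

After a random label permutation, the two sample covariances differ by $O_P(n^{-1/2})$. This follows from Chebyshev's inequality for sampling without replacement, since the pooled fourth moments are $O_P(1)$. The permuted leading eigenvalue is therefore $O_P(n^{-1})$, while the observed one has order $n^{-1/2}$.

Finally, choose events of Gaussian probability tending to one on which all these limits hold at deterministic rates. Apply Lemma 6 to their conditional probabilities given the sample, with $\alpha=1/n$. □

### A.7 Proof of Proposition 5

*Proof.* Let $a=1/8$ and $u_\varphi=(\cos\varphi,\sin\varphi,0)^\top$, and let $f,f'$ be the two contrasts. Take
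$$\mu_y=(aI+\gamma_Uu_\varphi u_\varphi^\top)(f_y,f'_y,0)^\top,\qquad \Sigma_y=I+f_y\Delta,$$
$$\Delta=aI+\gamma_Ve_2e_2^\top+a(e_1e_3^\top+e_3e_1^\top).$$
The matrix $M_Y$ has leading eigenvector $u_\varphi$ and gap at least $2a\gamma_U$. In the basis $(-\sin\varphi,\cos\varphi,0)^\top,\ e_3$, the compression of $\Delta$ to $u_\varphi^\perp$ is
$$aI+\begin{pmatrix}\gamma_V\cos^2\varphi&-a\sin\varphi\\-a\sin\varphi&0\end{pmatrix},$$
and $T_\perp$ is its square. For $0\le\varphi\le\gamma_V\le c$, its eigenvalues exceed $a/2$ and differ by at least $\gamma_V/2$. Its leading eigenvector has $e_3$-component of size at least $c\varphi/\gamma_V$, and equals $e_2$ when $\varphi=0$.

Compare $\varphi=0$ with $\varphi=c\min\{\gamma_V,1/(\sqrt n\,\gamma_U)\}$. The covariances agree, and (6) bounds the divergence between the samples by $Cn\gamma_U^2\varphi^2$. Their total variation distance is thus at most $1/3$. Le Cam's two-point bound gives the claim. □

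### A.8 A lower bound with a class margin

**Proposition 9 (Separated classes).** *Let $K=2$, $p=3$, $r=q=1$ and $0<\gamma_U,\gamma_V\le c$. The class $\mathcal P$ of Theorem 2 contains a pair of laws with minimax error at least $c\min\{1,(N\Gamma)^{-1/2}\}$. Both have bounded densities, the same posterior, and class supports separated by a constant margin along $U$.*

*Proof.* Start with two product laws whose coordinates orthogonal to $u$ are random signs. The $u$-coordinate is a random sign in one class. In the other it equals $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. Smooth slightly and restandardize. This gives laws $Q_\pm$ with bounded densities, mean zero and covariance $I$. Their supports lie in the ball of radius $5/2$ and are separated by at least $1/4$ along $u$.

The monomials of degree at most two are linearly independent in $L^2(Q_\pm)$. Hence all moments within a small constant $c_1$ of $(0,I)$ are realized by laws $(1+h)Q_\pm$. Here $h$ is a quadratic polynomial that depends linearly on the change in raw moments, and $|h|\le1/2$ on the support. These laws satisfy (6), by the $\chi^2$ bound on divergence. Their bounded support gives the sub-Gaussian condition.

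Use the configuration $\theta$ and unit vector $x$ from the proof of Theorem 2(b), with $100$ replaced by a constant large enough that the moments are within $c_1$ of $(0,I)$. Let $e\perp W$ be a unit vector, and realize $\theta$ and $O_e\theta$ as above, with rotation angle $\varphi=c\min\{1,(N\Gamma)^{-1/2}\}$.

The two laws have the same disjoint class supports, and hence the same posterior. The supports remain separated by at least $1/8$ along $O_eu$, so both laws satisfy sufficiency and belong to $\mathcal P$. By (8), the divergence between the samples is at most $CN\varphi^2\Gamma$, while $\operatorname{dist}(V,O_eV)\ge\sin\varphi/\sqrt2$. Le Cam's bound completes the proof. □
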